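\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Lt}{\mathtt{L}}
\newcommand{\Kt}{\mathtt{K}}
\newcommand{\mt}{\mathtt{m}}
\newcommand{\bt}{\mathtt{b}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Br}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{On the exact rate of geometric convergence of MALA\\ and its distance to the Langevin diffusion}
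\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus and Moulines showed that the Metropolis Adjusted Langevin Algorithm (MALA) is $V$-uniformly geometrically ergodic, with a prefactor independent of the step size $\gamma$ and a rate proportional to $\gamma$, if the potential has bounded second and third derivatives and is strongly convex outside a ball. Keeping only the bound on the Hessian, we give a necessary and sufficient condition for this conclusion and identify the best rate. We also replace the upper bound by an expansion. The law of the $k$-th iterate is the law of the Langevin diffusion at time $k\gamma$, plus the atom left by rejections, plus a remainder of order $\gamma\rme^{-\lambda\gamma k}$ in $V$-norm. The order $\gamma$ is optimal. Under simple tail conditions, which allow potentials that are not convex at infinity, these bounds hold for step sizes up to order $1/d$ in dimension $d$.
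\end{abstract}

\section{Introduction}

Let $\pi$ be a positive probability density on $\R^d$, identified with the distribution it defines, and let $U=-\log\pi$ be its potential. We study the convergence to $\pi$ of the Metropolis Adjusted Langevin Algorithm (MALA). The algorithm derives from the Langevin diffusion
\begin{equation}\label{eq:langevin}
\rmd\mathbf{X}_t=-\nabla U(\mathbf{X}_t)\,\rmd t+\sqrt2\,\rmd\mathbf{B}_t\;,
\end{equation}
driven by a standard Brownian motion $\mathbf B$. If $\nabla U$ is Lipschitz, \eqref{eq:langevin} defines a Markov semigroup $(\Pb_t)_{t\ge0}$ which is reversible with respect to $\pi$. An Euler--Maruyama step of size $\gamma>0$ moves a point $x$ to
\begin{equation}\label{eq:euler}
Y=x-\gamma\nabla U(x)+\sqrt{2\gamma}\,Z\;,
\end{equation}
with $Z$ a standard Gaussian vector. This step does not preserve $\pi$ in general. MALA \cite{RDF,RTa} removes the bias by submitting each move to a Metropolis--Hastings test.

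Since $k$ iterations are meant to imitate the diffusion over a time $k\gamma$, one hopes for an error bound $C\rme^{-\lambda\gamma k}$ in which neither $C$ nor $\lambda$ depends on $\gamma$. Durmus and Moulines \cite[Theorem~2]{DM} proved such a bound in a weighted total variation norm, for potentials that have bounded second and third derivatives and are strongly convex outside a ball. Their theorem raises three questions. For which potentials does the bound hold? What is the best $\lambda$? How close is the error of MALA to the error of the diffusion? We answer these questions for all potentials with a bounded Hessian.

Section~\ref{sec:main} contains the assumptions and the results, which are set against earlier work in Section~\ref{sec:comparison}. The proofs occupy Section~\ref{sec:proofs}. Section~\ref{sec:extension} transfers the convergence bound to other Lyapunov functions, including the two used in \cite{DM}. Auxiliary facts and examples are collected in Appendix~\ref{sec:technical}.

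\subsection*{Notation and convention}
The Euclidean norm is $|\cdot|$, and $\mathrm B(x,K)$ is the open ball with centre $x$ and radius $K$. The density of $\mathrm N(0,s\mathrm I_d)$ is $\varphi_s$. We write $\|\cdot\|_p$ for the norm of $\mathrm L^p(\rmd x)$ when $p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm. For a signed measure $\mu$ and a positive function $V$, we set $\|\mu\|_V=\int V\,\rmd|\mu|$, and $\|\mu\|_{\TV}$ corresponds to $V=1$. For a signed kernel $K$, the quantity $\tn{K}=\sup_x\|K(x,\cdot)\|_{\TV}$ is its operator norm on bounded measurable functions. Inside a product of kernels, a function of one variable stands for the corresponding multiplication operator, and a function of two variables for the kernel with that Lebesgue density.

\section{Main results}\label{sec:main}

The proposal \eqref{eq:euler} has density $q_\gamma(x,y)=\varphi_{2\gamma}(y-x+\gamma\nabla U(x))$. The kernel of MALA is
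\[
R_\gamma(x,\rmd y)=\alpha_\gamma(x,y)q_\gamma(x,y)\,\rmd y+r_\gamma(x)\,\delta_x(\rmd y)\;,
\]
where the acceptance ratio and the rejection probability are
\[
\alpha_\gamma(x,y)=1\wedge\frac{\pi(y)q_\gamma(y,x)}{\pi(x)q_\gamma(x,y)}\;,\qquad
r_\gamma(x)=1-\int\alpha_\gamma(x,y)q_\gamma(x,y)\,\rmd y\;.
\]
This kernel is $\pi$-reversible. Our first theorem uses only the first of the three assumptions of \cite[Theorem~2]{DM}.

\begin{assumption}\label{H1}
$U$ is of class $\mathrm C^2$, $\nabla U(0)=0$, and $\sup_x\|\nabla^2U(x)\|_{\mathrm{op}}\le\Lt$ for some $\Lt>0$.
\end{assumption}

We work with the Lyapunov function
\[
V=\pi^{-1/2}=\rme^{U/2}\;.
\]
Under \Hyp{H1}, integrating $\pi(x+v)\ge\pi(x)\exp(-\ps{\nabla U(x)}{v}-\Lt|v|^2/2)$ over $v$ gives
\begin{equation}\label{eq:suppi}
\|\pi\|_\infty\le\Lt^{d/2}\;,
\end{equation}
so the $V$-norm controls the total variation norm.

Let $\CP\in(0,\infty]$ be the Poincar\'e constant of $\pi$, that is, the least constant such that $\operatorname{Var}_\pi(f)\le\CP\,\pi(|\nabla f|^2)$ for all smooth compactly supported $f$. The spectral gap of the diffusion is $1/\CP$. By the Cram\'er--Rao inequality, $1/\CP\le\pi(\partial_1^2U)\le\Lt$. Define
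\[
a_\gamma=\inf_{x\in\R^d}\{1-r_\gamma(x)\}\;,\qquad
\Lambda=\frac1{\CP}\wedge\liminf_{\gamma\downarrow0}\frac{a_\gamma}{\gamma}\;.
\]
We are interested in the following two bounds, to hold for all $x\in\R^d$:
\begin{align}
\|\delta_xR_\gamma^k-\pi\|_V&\le C\,\rme^{-\lambda\gamma k}\,V(x)\;,&&k\ge0\;,\label{eq:erg}\\
\|\delta_xR_\gamma^k-\delta_x\Pb_{k\gamma}-r_\gamma(x)^k\delta_x\|_V&\le C\,\Lt\gamma\,\rme^{-\lambda\gamma k}\,V(x)\;,&&k\ge1\;.\label{eq:exp}
\end{align}

\begin{theorem}\label{thm:1}
Assume \Hyp{H1} and let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<\Lambda$, there are $\bar\gamma>0$ and $C<\infty$ such that \eqref{eq:erg} and \eqref{eq:exp} hold for every $\gamma\in(0,\bar\gamma]$.
\item Suppose that for every small enough $\gamma$ there is a finite measurable function $M_\gamma$ such that $\|\delta_xR_\gamma^k-\pi\|_{\TV}\le M_\gamma(x)\rme^{-\lambda\gamma k}$ for all $x$ and $k$. Then $\lambda\le\Lambda$.
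\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

Thus MALA is $V$-uniformly geometrically ergodic, uniformly over small step sizes, if and only if $\Lambda>0$, and $\Lambda$ is the supremum of the admissible rates.

The bound \eqref{eq:exp} identifies the error itself. Apart from the event that the chain has never moved, $\delta_xR_\gamma^k-\pi$ equals $\delta_x\Pb_{k\gamma}-\pi$ up to a remainder that gains a factor $\gamma$ over \eqref{eq:erg}, at all times and for all measurable test functions dominated by $V$. The power of $\gamma$ cannot be improved (Proposition~\ref{prop:sharp}). As an illustration, let $|f|\le V$ and $\pi(f)=0$. The solutions $\sum_kR_\gamma^kf$ and $\sum_k\Pb_{k\gamma}f$ of the Poisson equations for $R_\gamma$ and $\Pb_\gamma$ are $O(V/\gamma)$, and by \eqref{eq:exp} their difference is $fr_\gamma/(1-r_\gamma)+O(V)$.

We next give conditions on $U$ alone under which $\Lambda=1/\CP>0$ and the range of step sizes is explicit. Set
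\[
\Br(x,y)=U(x)-U(y)-\ps{\nabla U(y)}{x-y}\;.
\]

\begin{assumption}\label{H2}
There are $\Kt,\bt\ge0$ such that $\Br(x,y)\ge-\bt$ whenever the segment $[x,y]$ does not meet $\mathrm B(0,\Kt)$.
\end{assumption}

If $\nabla^2U(x)$ is positive semidefinite for $|x|\ge\Kt$, then \Hyp{H2} holds with $\bt=0$. This covers both tail conditions of \cite{DM}. If instead $\ps{\nabla U(x)-\nabla U(y)}{x-y}\ge0$ for $|x-y|\ge\Kt'$, integration along the segment gives \Hyp{H2} with $\Kt=0$ and $\bt=\Lt(\Kt')^2/2$. This covers strong convexity at infinity in the sense of \cite{Eberle}, and hence finite Gaussian mixtures with a common covariance. Alternatively, it is enough to have curvature in one direction.

\begin{assumption}\label{H3}
$|\nabla U(x)|\to\infty$ as $|x|\to\infty$, and there are $\mt\in(0,\Lt]$ and $\Kt\ge0$ such that $\nabla^2U(x)[\nabla U(x),\nabla U(x)]\ge\mt|\nabla U(x)|^2$ for $|x|\ge\Kt$.
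\end{assumption}

Under \Hyp{H3} the Hessian may have a fixed negative eigenvalue along entire half-lines; an example is given at the end of Appendix~\ref{sec:technical}. Put $\ell=\Lt$ under \Hyp{H2}. Put $\ell=4\Lt^2/\mt$ and $\bt=0$ under \Hyp{H3}. With $1/0=\infty$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1{40\,\ell d}\wedge\frac1{4\Lt^{3/2}\Kt}\;,\qquad
c_\gamma=\exp\left(-\bt-8\gamma^2\Lt^3\Kt^2-20\gamma\ell d\right)\;.
\end{equation}
Note that $c_\gamma\ge\rme^{-\bt-\gamma/\Gamma}$ for $\gamma\le\Gamma$.

\begin{theorem}\label{thm:2}
Assume \Hyp{H1}, and either \Hyp{H2} or \Hyp{H3}. Then $\Lambda=1/\CP>0$. For every $\gamma\in(0,\Gamma]$ we have $a_\gamma\ge c_\gamma$, and for every $\lambda\in(0,c_\gamma/\CP)$ the bounds \eqref{eq:erg} and \eqref{eq:exp} hold with
\[
C=C_d\left(\frac{\Lt}{c_\gamma/\CP-\lambda}\right)^{d+5}\;,
\]
where $C_d$ depends only on $d$.
\end{theorem}
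\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

For example, $\lambda=\rme^{-\bt-2}/\CP$ works on the whole of $(0,\Gamma]$, with a prefactor depending only on $d$, $\bt$ and $\Lt\CP$. In the setting of \cite[Theorem~2]{DM}, where $\nabla^2U\succeq\mt\,\mathrm I_d$ outside $\mathrm B(0,\Kt)$, Lemma~\ref{lem:CP} gives $\CP\le(2/\mt)\exp(16\Lt^2\Kt^2/\mt)$. The rate is then free of the dimension, for step sizes up to order $1/d$. This range is optimal up to a factor $\log^2d$ (Proposition~\ref{prop:sharp}). We do not compute $C_d$. A prefactor exponential in $d$ is unavoidable in this norm, because $\pi(V)/V(0)=2^{d/2}$ for the standard Gaussian distribution.

The proofs do not go through a small set. They rest on two statements, both valid under \Hyp{H1} alone:
\begin{enumerate}[label=(\Roman*)]
\item on bounded time intervals, $R_\gamma^k=\Pb_{k\gamma}+r_\gamma^k+O(\gamma)$ in $V$-norm (Proposition~\ref{prop:finite});
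\item rates of convergence in $\mathrm L^2(\pi)$ for $R_\gamma$ and $\Pb_\gamma$ yield \eqref{eq:erg} and \eqref{eq:exp}, with constants independent of $\gamma$ (Proposition~\ref{prop:long}).
\end{enumerate}
The difficulty in (I) is that $R_\gamma$ and $\Pb_\gamma$ already differ by order $\gamma$ after one step. Adding up $1/\gamma$ such errors gives nothing. We use that both kernels are $\pi$-reversible, so that their difference acts on the increments of the test function and of the current density at once.

\subsection{Comparison with existing literature}\label{sec:comparison}

Roberts and Tweedie \cite{RTa} obtained geometric ergodicity of MALA at a fixed step size, under a condition on the shape of the acceptance region. They also showed that $a_\gamma>0$ is necessary \cite{RTb}.

The closest result is \cite[Theorem~2]{DM}. It assumes \Hyp{H1}, a bounded third derivative and $\nabla^2U\succeq\mt\,\mathrm I_d$ outside a ball. It gives \eqref{eq:erg} for small $\gamma$, with explicit constants and with $\exp(\mt|x|^2/16)$ in place of $V$. The proof uses a minorization on a ball of radius at least $4\sqrt{d/\mt}$, which makes both the rate and the largest admissible step size exponentially small in $d$. Theorems~\ref{thm:2} and~\ref{thm:3} recover this statement for the same Lyapunov function, without the third derivative, for step sizes of order $1/d$, and with a rate that tends to the optimal one as $\gamma\to0$. The characterization and the expansion in Theorem~\ref{thm:1} have no counterpart in \cite{DM}.

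Mixing times from warm or specially chosen initial distributions are studied in \cite{DCWY,Chewi,CG}. These results allow larger steps, but do not give geometric ergodicity. Explicit spectral gaps are more recent. Liu and Tong \cite[Theorem~4.6]{LT} obtain a gap of order $\mt\gamma$ for $\mt$-strongly convex, possibly non-smooth, potentials; in the smooth case they require $\gamma\le\mt/(200\,d\Lt^2)$. Qin \cite{Qin} treats MALA with a randomized step size, and upper bounds on the gap appear in \cite{LST}. For a reversible chain, a gap implies geometric ergodicity \cite{RR}, but that implication provides neither a prescribed Lyapunov function nor a prefactor uniform in $\gamma$.

As for the distance to the diffusion, the total variation comparisons in \cite{BH,DM} are of order $\gamma^{1/2}$, hold on bounded time intervals, and use at least three derivatives of $U$. Errors of order $\gamma$ are obtained in \cite{FHS} for transport coefficients, with smooth periodic potentials. We are not aware of an earlier bound of the form \eqref{eq:exp}.

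Several tools below are borrowed. Comparing a product of kernels with a Schr\"odinger semigroup through the Feynman--Kac formula is in the spirit of \cite{IT}; see also \cite{LM} for Metropolis ball walks on compact manifolds. The passage from $\mathrm L^2$ to $\mathrm L^\infty$ in Lemma~\ref{lem:transfer} adapts an argument of Simon \cite{Simon}. Deducing a spectral gap from the domination of a smoothing kernel is the theme of \cite{AP}; we carry out that step with an inequality from \cite{KO}.

\section{Proof of the main results}\label{sec:proofs}

We drop the index $\gamma$ from $R$, $q$, $\alpha$ and $r$. Define $\lambda_\gamma$ by requiring that $\rme^{-\gamma\lambda_\gamma}$ be the norm of $f\mapsto Rf-\pi(f)$ on $\mathrm L^2(\pi)$. Testing this operator on the indicator of a ball $\mathsf B$ gives $\inf_{\mathsf B}r-\pi(\mathsf B)\le\rme^{-\gamma\lambda_\gamma}$. The function $r$ is continuous by dominated convergence, so shrinking $\mathsf B$ to a point yields
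\begin{equation}\label{eq:rgap}
\|r\|_\infty=1-a_\gamma\le\rme^{-\gamma\lambda_\gamma}\;.
\end{equation}

\subsection{Bounds on the acceptance ratio}

Given $x,y\in\R^d$, we write throughout
\[
v=y-x\;,\quad g=\nabla U(x)\;,\quad g'=\nabla U(y)\;,\quad\zeta=g'-g\;,\quad\xi=v+\gamma g\;.
\]
Under $q(x,\cdot)$, the vector $\xi$ has density $\varphi_{2\gamma}$. We have $\alpha=1\wedge\rme^{-\tau}$, where $\tau(x,y)=U(y)-U(x)+(|v-\gamma g'|^2-|v+\gamma g|^2)/(4\gamma)$. Expanding the squares gives
\begin{align}
\tau(x,y)&=U(y)-U(x)-\tfrac12\ps{g+g'}{v}+\tfrac\gamma4(|g'|^2-|g|^2)\label{eq:tau1}\\
&=-\Br(x,y)+\tfrac12\ps{\zeta}{\xi}+\tfrac\gamma4|\zeta|^2\;.\label{eq:tau2}
\end{align}

\begin{lemma}\label{lem:acc}
Assume \Hyp{H1} and $\gamma\le1/(4\Lt)$. Then $\tau(x,y)\le2\Lt(\gamma^2|g|^2+|\xi|^2)$, and $1-r(x)\ge\exp(-2\gamma^2\Lt|g|^2-4\gamma\Lt d)$.
\end{lemma}
\begin{proof}
Since $|\Br(x,y)|\le\Lt|v|^2/2$ and $|\zeta|\le\Lt|v|$, \eqref{eq:tau2} gives $\tau\le\frac9{16}\Lt|v|^2+\frac12\Lt|v||\xi|$. The first bound follows from $|v|\le\gamma|g|+|\xi|$ and $2\gamma|g||\xi|\le\gamma^2|g|^2+|\xi|^2$. The second follows from the first by Jensen's inequality.
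\end{proof}

The tail conditions remove the dependence on $g$.

\begin{lemma}\label{lem:acc2}
Assume \Hyp{H1}, and either \Hyp{H2} or \Hyp{H3}. For $\gamma\le\Gamma$ and all $x,y$,
\[
\tau(x,y)\le\bt+8\gamma^2\Lt^3\Kt^2+\tfrac52\,\ell\,|\xi|^2\;.
\]
\end{lemma}
\begin{proof}
Suppose first that $|v|>|x|-\Kt$. As $|g|\le\Lt|x|$ and $\gamma\Lt\le1/40$, we get $|x|\le\Kt+|\xi|+|x|/40$, hence $|x|^2\le4(\Kt^2+|\xi|^2)$. Lemma~\ref{lem:acc} then gives $\tau\le8\gamma^2\Lt^3\Kt^2+\frac52\Lt|\xi|^2$.

Suppose now that $|v|\le|x|-\Kt$. The closed ball with centre $x$ and radius $|v|$ then misses $\mathrm B(0,\Kt)$.

Under \Hyp{H2} we localize the usual co-coercivity argument. That closed ball contains $y$ and $x'=x+\zeta/\Lt$. The gradient of $\Br(\cdot,y)$ is $\Lt$-Lipschitz and equals $-\zeta$ at $x$, so
\[
-\bt\le\Br(x',y)\le\Br(x,y)-|\zeta|^2/(2\Lt)\;.
\]
By \eqref{eq:tau2}, $\tau\le\bt-|\zeta|^2/(4\Lt)+|\zeta||\xi|/2\le\bt+\Lt|\xi|^2/4$.

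Under \Hyp{H3}, for $t\in[0,1]$ let $H_t=\nabla^2U(x+tv)$ and $z_t=v+\gamma\nabla U(x+tv)$. Then $|z_t|\le|\xi|+\gamma\Lt|v|$, and $v-z_t$ is a multiple of $\nabla U(x+tv)$. Hence
\begin{align*}
H_t[v,v]&\ge\mt|v-z_t|^2-2\Lt|v||z_t|-\Lt|z_t|^2\ge\mt|v|^2-4\Lt|v||z_t|-\Lt|z_t|^2\\
&\ge\frac\mt2|v|^2-\frac{9\Lt^2}{\mt}|z_t|^2\ge\frac\mt3|v|^2-\frac{18\Lt^2}{\mt}|\xi|^2\;,
\end{align*}
where the last step uses $\gamma\le\mt/(160\Lt^2)$. Since $\Br(x,y)=\int_0^1tH_t[v,v]\,\rmd t$, \eqref{eq:tau2} gives
\[
\tau\le-\frac\mt6|v|^2+\frac{9\Lt^2}{\mt}|\xi|^2+\frac\Lt2|v||\xi|+\frac{\gamma\Lt^2}4|v|^2\le\frac{10\Lt^2}{\mt}|\xi|^2\;,
\]
by $\Lt|v||\xi|/2\le\mt|v|^2/8+\Lt^2|\xi|^2/(2\mt)$.
\end{proof}

\subsection{Gaussian bounds for the symmetrized kernels}\label{sec:sym}

The change of variables $x\mapsto\sqrt\Lt\,x$ replaces $(\Lt,\gamma,\lambda,\CP)$ by $(1,\Lt\gamma,\lambda/\Lt,\Lt\CP)$ and multiplies $V$ by a constant. In Sections~\ref{sec:sym}--\ref{sec:proof1} we therefore assume \Hyp{H1} with $\Lt=1$, and we take $\gamma\le1/(40d)$. We fix a time horizon $t_0\ge2$. The letter $C$ denotes constants that depend only on $d$ and $t_0$. Set
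\[
\psi=\pi^{1/2}\;,\qquad u=\gamma|\nabla U|^2\;,\qquad\omega=1+|\nabla U|\;,
\]
and introduce the kernels
\[
S=\psi R\psi^{-1}\;,\qquad T_t=\psi\Pb_t\psi^{-1}\;,\qquad T=T_\gamma\;,\qquad\Pi(x,\rmd y)=\psi(x)\psi(y)\,\rmd y\;.
\]
As $V=1/\psi$, \eqref{eq:erg} is a bound on $\tn{S^k-\Pi}$ and \eqref{eq:exp} is a bound on $\tn{D_k}$, where
\[
D_k=S^k-T^k-r^k\;.
\]
The map $f\mapsto\psi f$ is unitary from $\mathrm L^2(\pi)$ to $\mathrm L^2(\rmd x)$. So $S$, $T_t$ and $\Pi$ are self-adjoint on $\mathrm L^2(\rmd x)$, and
\begin{equation}\label{eq:L2}
\|S^k-\Pi\|_{2\to2}=\rme^{-\lambda_\gamma\gamma k}\;,\qquad\|T_t-\Pi\|_{2\to2}=\rme^{-t/\CP}\;;
\end{equation}
see \cite[Section~4.2]{BGL} for the second identity. By Lemma~\ref{lem:acc},
\begin{equation}\label{eq:r}
r\le1-\rme^{-2\gamma u-4\gamma d}\le C\gamma(1+u)\;.
\end{equation}

We have $S=r+s$, where $s(x,y)=\{q(x,y)q(y,x)\}^{1/2}\rme^{-|\tau(x,y)|/2}$ is symmetric, and
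\[
\{q(x,y)q(y,x)\}^{1/2}=\varphi_{2\gamma}(v)\exp\big(\ps{v}{\zeta}/4-\{u(x)+u(y)\}/8\big)\;.
\]
By \eqref{eq:tau1}, $\tau$ differs from $\{u(y)-u(x)\}/4$ by at most $|v|^2/2$. Therefore
\begin{equation}\label{eq:s}
s(x,y)=\varphi_{2\gamma}(v)\exp\Big(-\frac{u(x)\vee u(y)}4+\epsilon_1\Big)\;,\qquad|\epsilon_1|\le|v|^2/2\;.
\end{equation}
In particular, with $\sigma=2\gamma/(1-2\gamma)\in[2\gamma,3\gamma]$,
\begin{equation}\label{eq:supper}
s(x,y)\le\rme^{2\gamma d}\,\rme^{-\{u(x)\vee u(y)\}/4}\,\varphi_\sigma(v)\;.
\end{equation}

For the diffusion, Girsanov's theorem and It\^o's formula give the Feynman--Kac representation
\[
T_th(x)=\E\Big[h(x+\sqrt2\mathbf B_t)\,\rme^{-\int_0^t\Phi(x+\sqrt2\mathbf B_{t'})\rmd t'}\Big]\;,\qquad\Phi=\tfrac14|\nabla U|^2-\tfrac12\Delta U\;.
\]
We condition on the endpoint. Let $\beta$ be a standard Brownian bridge on $[0,1]$ in $\R^d$, and put
\[
I=\frac t4\int_0^1|\nabla U(x+t'v+\sqrt{2t}\,\beta_{t'})|^2\,\rmd t'\;,\qquad M=|v|+\sqrt{2t}\,\sup_{[0,1]}|\beta|\;.
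\]
Then $T_t$ has the symmetric density
\begin{equation}\label{eq:FK}
T_t(x,y)=\varphi_{2t}(v)\,\E[\rme^{-I+\epsilon_2}]\;,\qquad|\epsilon_2|\le td/2\;,
\end{equation}
where the random variable $\epsilon_2$ is the contribution of $\Delta U$. The path stays within distance $M$ of both $x$ and $y$. Since $\nabla U$ is $1$-Lipschitz, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\big|2\sqrt I-\sqrt t\,|\nabla U(z)|\big|\le\sqrt t\,M\;,\qquad z\in\{x,y\}\;.
\end{equation}

\begin{lemma}\label{lem:onestep}
\begin{enumerate}[label=(\alph*)]
\item For $K\in\{S,T\}$, $k\ge0$ and $|z|\le1$, $\int K^k(x,\rmd y)\,\rme^{\ps{z}{y-x}}\le\rme^{9d\gamma k}$. In particular, $\tn{K^k}\le\rme^{9d\gamma k}$.
\item The symmetric function $\kappa(x,y)=s(x,y)-T(x,y)$ satisfies $|\kappa(x,y)|\le C\gamma\,\varphi_{4\gamma}(v)$.
\item $\tn{r^js}+\tn{sr^j}\le C\gamma^j$ for $j=1,2$, and $\tn{rT}+\tn{Tr}\le C\gamma$.
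\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to treat $k=1$. For $T$, use $T(x,y)\le\rme^{\gamma d/2}\varphi_{2\gamma}(v)$. For $S$, by \eqref{eq:r} and \eqref{eq:supper} the integral is at most
\[
1-\rme^{-2\gamma u(x)-4\gamma d}+\rme^{-u(x)/4+2\gamma d+\sigma/2}\le1+\rme^{-2\gamma u(x)}(\rme^{4\gamma d}-\rme^{-4\gamma d})\le1+9\gamma d\;.
\]

(b) Take $t=\gamma$ in \eqref{eq:FK} and let $a=\frac12\{u(x)\vee u(y)\}^{1/2}$. The function $a\mapsto\rme^{-a^2}$ is $1$-Lipschitz, so \eqref{eq:mink} gives $|\rme^{-a^2}-\rme^{-I}|\le\sqrt\gamma M/2$. Comparing \eqref{eq:s} with \eqref{eq:FK},
\[
\frac{|\kappa(x,y)|}{\varphi_{2\gamma}(v)}\le(\rme^{|v|^2/2}-1)+\frac{\sqrt\gamma}2\E[M]+(\rme^{\gamma d/2}-1)\le C\gamma\Big(1+\frac{|v|^2}\gamma\Big)\rme^{|v|^2/2}\;.
\]
We conclude with $\varphi_{2\gamma}(v)=2^{d/2}\rme^{-|v|^2/(8\gamma)}\varphi_{4\gamma}(v)$ and $\gamma\le1/40$.

(c) The bounds for $s$ follow from \eqref{eq:r} and \eqref{eq:supper}, since $(1+u)^2\rme^{-u/4}$ is bounded. Those for $T=s-\kappa$ then follow from (b).
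\end{proof}

We also need the regularizing effect of $T_t$. For $p\in\{1,\infty\}$, set
\[
N_p(f)=\sup_{z\ne0}\frac{\|f(\cdot+z)-f\|_p}{|z|}+\|\omega f\|_p\;.
\]

\begin{lemma}\label{lem:reg}
For $p\in\{1,\infty\}$ and $t\in(0,t_0]$, $N_p(T_th)\le Ct^{-1/2}\|h\|_p$ and $\|\omega^2T_th\|_p\le Ct^{-1}\|h\|_p$.
\end{lemma}
\begin{proof}
By \eqref{eq:mink}, $\{\sqrt t\,\omega(x)\}^j\rme^{-I}\le C(1+M^2)$ for $j=0,1,2$. Moreover $\E[M^2]\le C(1+|v|^2/t)$. Hence $\omega(x)^jT_t(x,y)\le Ct^{-j/2}\varphi_{4t}(v)$, which gives $\|\omega^jT_th\|_p\le Ct^{-j/2}\|h\|_p$.

It remains to bound the increments. Along any continuous path,
\[
\rme^{-\int_0^t\Phi}=\rme^{-\int_{t/2}^t\Phi}-\int_0^{t/2}\Phi_{t'}\,\rme^{-\int_{t'}^t\Phi}\,\rmd t'\;,
\]
where $\Phi_{t'}$ is the value of $\Phi$ at time $t'$. With the Markov property, this gives
\[
T_th=\varphi_t*(T_{t/2}h)-\int_0^{t/2}\varphi_{2t'}*(\Phi\,T_{t-t'}h)\,\rmd t'\;.
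\]
Since $|\Phi|\le C\omega^2$, we have $\|\Phi\,T_{t-t'}h\|_p\le Ct^{-1}\|h\|_p$ for $t'\le t/2$. The claim follows from Young's inequality and $\|\varphi_{t'}(\cdot+z)-\varphi_{t'}\|_1\le|z|/\sqrt{t'}$.
\end{proof}

\subsection{Comparison with the diffusion on bounded time intervals}

\begin{proposition}\label{prop:finite}
If $k\ge1$ and $k\gamma\le t_0$, then $\tn{D_k}\le C\gamma$ and $\|D_k\|_{2\to2}\le C\gamma$.
\end{proposition}

The cancellation needed for the proof is isolated in the next lemma. Let $E=S-T=r+\kappa$.

\begin{lemma}\label{lem:cancel}
For integers $i,j\in[1,t_0/\gamma]$,
\[
\tn{ET^j}\le\frac{C\gamma}{\sqrt j}\;,\qquad\tn{T^iE}\le\frac{C\gamma}{\sqrt i}\;,\qquad\tn{T^iET^j}\le\frac{C\gamma}{\sqrt{ij}}\;.
\]
\end{lemma}
\begin{proof}
Let $\theta(x,y)=\{U(x)-U(y)\}/2$. This function is antisymmetric, and
\begin{equation}\label{eq:theta}
|\theta(x,y)|\le\tfrac12(|g|\wedge|g'|)|v|+\tfrac14|v|^2\le\{\omega(x)\wedge\omega(y)\}(|v|+|v|^2)\;.
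\end{equation}
With $w(x)=r(x)+\int\kappa(x,y)\{1+\theta(x,y)\}\,\rmd y$, we have
\begin{equation}\label{eq:E}
Ef(x)=\int\kappa(x,y)\{f(y)-f(x)-\theta(x,y)f(x)\}\,\rmd y+w(x)f(x)\;.
\end{equation}

We claim that $|w|\le C\gamma^2\omega^2$. If $u(x)>1$, then $\sqrt\gamma\,\omega(x)>1$, and \eqref{eq:r}, \eqref{eq:theta} and Lemma~\ref{lem:onestep}(b) give
\[
|w(x)|\le C\gamma\{1+u(x)+\sqrt\gamma\,\omega(x)\}\le C\gamma^2\omega(x)^2\;.
\]
If $u(x)\le1$, we use that $R$ and $\Pb_\gamma$ are both Markov kernels. This means $E\psi=0$, that is, $r(x)=-\int\kappa(x,y)\rme^{\theta(x,y)}\rmd y$. Since $|\rme^\theta-1-\theta|\le\theta^2\rme^{|\theta|}$ and $|g|\le\gamma^{-1/2}$,
\[
|w(x)|\le C\gamma\,\omega(x)^2\int\varphi_{4\gamma}(v)(|v|+|v|^2)^2\,\rme^{|v|/(2\sqrt\gamma)+|v|^2/4}\,\rmd v\le C\gamma^2\omega(x)^2\;.
\]
This proves the claim. By \eqref{eq:theta}, \eqref{eq:E} and Lemma~\ref{lem:onestep}(b), it follows that for $p\in\{1,\infty\}$,
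\begin{equation}\label{eq:linear}
\|Ef\|_p\le C\gamma^{3/2}N_p(f)+C\gamma^2\|\omega^2f\|_p\;.
\end{equation}

Next, let $N_1(F)$ and $N_\infty(f)$ be finite. Integrate \eqref{eq:E} against $F$ and exchange $x$ and $y$. As $\kappa$ is symmetric and $\theta$ is antisymmetric,
\begin{align*}
\int F\,Ef\,\rmd x={}&-\frac12\iint\kappa(x,y)\{F(y)-F(x)\}\{f(y)-f(x)\}\,\rmd x\,\rmd y\\
&+\frac12\iint\kappa(x,y)\theta(x,y)\{F(y)f(y)-F(x)f(x)\}\,\rmd x\,\rmd y+\int wFf\,\rmd x\;.
\end{align*}
In the second integral, write the difference as $\{F(y)-F(x)\}f(y)+F(x)\{f(y)-f(x)\}$. Apply \eqref{eq:theta} with $\omega(y)$ to the first part and with $\omega(x)$ to the second. Integrating in $x$ at fixed $v$, we bound both double integrals by $C\gamma N_1(F)N_\infty(f)\int\varphi_{4\gamma}(v)(|v|^2+|v|^3)\rmd v$. The last integral is at most $C\gamma^2\|\omega F\|_1\|\omega f\|_\infty$. Thus
\begin{equation}\label{eq:bilinear}
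\Big|\int F\,Ef\,\rmd x\Big|\le C\gamma^2N_1(F)N_\infty(f)\;.
\end{equation}

Finally, fix $x_0\in\R^d$ and $h$ with $\|h\|_\infty\le1$. Take $f=T^jh$ and $F=T^i(x_0,\cdot)$. By symmetry, $F$ is the image under $T_{i\gamma/2}$ of the function $T_{i\gamma/2}(x_0,\cdot)$, whose $\mathrm L^1$ norm is at most $C$. Lemma~\ref{lem:reg} gives
\[
N_\infty(f)^2+\|\omega^2f\|_\infty\le C/(j\gamma)\;,\qquad N_1(F)^2+\|\omega^2F\|_1\le C/(i\gamma)\;.
\]
Now $ET^jh=Ef$, $T^iEh(x_0)=\int(EF)h\,\rmd x$ and $T^iET^jh(x_0)=\int F\,Ef\,\rmd x$. The three bounds follow from \eqref{eq:linear} and \eqref{eq:bilinear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $O(\gamma)$ denotes a kernel with $\tn{\cdot}\le C\gamma$. We have $D_1=\kappa=O(\gamma)$, so let $k\ge2$. By Lemma~\ref{lem:onestep}(a), $\tn{S^l}+\tn{T^l}\le C$ for $l\le k$.

We first remove the rejections at both ends of the trajectory. For $1\le l\le k$,
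\[
S^l-r^l=\sum_{i=0}^{l-1}r^is\,S^{l-1-i}=\sum_{i=0}^{l-1}S^{l-1-i}s\,r^i\;.
\]
Since $r^i\le r^2$ for $i\ge2$, Lemma~\ref{lem:onestep}(c) shows that the terms with $i\ge1$ contribute at most $C\gamma+Ck\gamma^2\le C\gamma$ to either sum. As $s=T+O(\gamma)$, we get $S^l-r^l=TS^{l-1}+O(\gamma)=S^{l-1}T+O(\gamma)$. Use the first form with $l=k$, the second with $l=k-1$, and $Tr^{k-1}=O(\gamma)$. This gives
\[
S^k-r^k=TS^{k-2}T+O(\gamma)\;.
\]

We then insert $S^m=T^m+\sum_{l+j=m-1}S^lET^j$ into $S^{k-2}=T^{k-2}+\sum_{i+m=k-3}T^iES^m$, all indices being nonnegative, and multiply by $T$ on both sides:
\[
TS^{k-2}T-T^k=\sum_{\substack{i,j\ge1\\i+j=k-1}}T^iET^j+\sum_{\substack{i,j\ge1\\i+j\le k-2}}(T^iE)\,S^{k-2-i-j}\,(ET^j)\;.
\]
By Lemma~\ref{lem:cancel}, the first sum has norm at most $C\gamma\sum_{i+j=k-1}(ij)^{-1/2}\le C\gamma$. The second has norm at most $C\gamma^2(\sum_{i\le k}i^{-1/2})^2\le C\gamma^2k\le C\gamma$. Hence $\tn{D_k}\le C\gamma$. The kernel $D_k$ has a symmetric density, so the Schur test gives $\|D_k\|_{2\to2}\le\tn{D_k}$.
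\end{proof}

\subsection{From the spectral gap to the $V$-norm}

In this subsection $t_0=2$, so that $C$ depends only on $d$. Let $n=\lceil1/\gamma\rceil$; then $n\gamma\in[1,2]$.

\begin{proposition}\label{prop:long}
Let $0<\lambda<\bar\lambda\le\lambda_\gamma\wedge(1/\CP)$. Then, for $k\ge0$ and $k\ge1$ respectively,
\[
\tn{S^k-\Pi}\le\frac{C\,\rme^{-\lambda\gamma k}}{(\bar\lambda-\lambda)^{d+5}}\;,\qquad
\tn{D_k}\le\frac{C\gamma\,\rme^{-\lambda\gamma k}}{(\bar\lambda-\lambda)^{d+5}}\;.
\]
\end{proposition}

The proof relies on two lemmas. The first says that, apart from its atom, $S^n$ is smoothing uniformly in $\gamma$, however small $a_\gamma$ may be. Put $r_S=r$ and $r_T=0$.

\begin{lemma}\label{lem:smooth}
For $K\in\{S,T\}$, $K^n=r_K^n+p_K$, where the density $p_K$ satisfies $\sup_x\|p_K(x,\cdot)\|_2\le C$.
\end{lemma}
\begin{proof}
For $T$ this follows from \eqref{eq:FK}. For $S$, let $G=\sum_{i=0}^n(1+i)^{d+2}r^i$. Separating the terms with $i\le d+3$ from the others and using \eqref{eq:r},
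\[
G\le1+Cr+(n+1)^{d+3}r^{d+4}\le1+C\gamma(1+u)^{d+4}\;.
\]
Hence $G\rme^{-u/8}\le1+C\gamma$. Expand $(r+s)^n$ according to the number $j$ of factors $s$. As $1+i_0+\dots+i_j\le\prod_l(1+i_l)$,
\[
p_S=\sum_{j=1}^n\ \sum_{i_0+\dots+i_j=n-j}r^{i_0}s\,r^{i_1}\cdots s\,r^{i_j}\le\sum_{j=1}^n(1+n-j)^{-d-2}\,(Gs)^jG\;.
\]
By \eqref{eq:supper}, $s(x,y)\le\rme^{2\gamma d}\rme^{-u(x)/8}\varphi_\sigma(v)\rme^{-u(y)/8}$. So the density of $(Gs)^jG$ is at most $(1+C\gamma)^{j+1}\rme^{2\gamma dj}\varphi_{j\sigma}(v)\le C\varphi_{j\sigma}(v)$. Finally $\|\varphi_{j\sigma}\|_2\le(n/j)^{d/4}\le(1+n-j)^{d/4}$, and the sum over $j$ is bounded by $C$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0<\varepsilon\le\bar\lambda\le\lambda_\gamma\wedge(1/\CP)$. For $K\in\{S,T\}$ and $k\ge0$,
\[
\tn{K^k-\Pi}\le C\varepsilon^{-d/2-2}\,\rme^{-(\bar\lambda-\varepsilon)\gamma k}\;.
\]
\end{lemma}
\begin{proof}
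Note that $\bar\lambda\le1$, and that $r_K\le\rme^{-\bar\lambda\gamma}$ by \eqref{eq:rgap}. Fix $x$, and write $t=k\gamma$ and $k=mn+l$ with $0\le l<n$. Then $m\le t$. Iterating $K^k-\Pi=(r_K^n+p_K)(K^{k-n}-\Pi)$ gives
\[
K^k-\Pi=r_K^{mn}(K^l-\Pi)+\sum_{i=0}^{m-1}r_K^{in}\,p_K\,(K^{k-(i+1)n}-\Pi)\;.
\]
By self-adjointness, \eqref{eq:L2} and Lemma~\ref{lem:smooth}, each term of the sum, evaluated at $x$, is a measure whose density has $\mathrm L^2$ norm at most $C\rme^{-\bar\lambda t}$. Let $\mathsf Q=x+[-\varrho,\varrho]^d$ with $\varrho\ge1$. We have $\tn{K^l}\le C$, and $\Pi(x,\mathsf Q)\le(2\varrho)^{d/2}$ by \eqref{eq:suppi} and $\|\psi\|_2=1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cube}
|K^k-\Pi|(x,\mathsf Q)\le C\varrho^{d/2}(1+t)\,\rme^{-\bar\lambda t}\;.
\end{equation}
Lemma~\ref{lem:onestep}(a), applied with the $2d$ signed coordinate vectors, gives $K^k(x,\mathsf Q^{\mathrm c})\le2d\,\rme^{9dt-\varrho}$. Using these two bounds for $k$ and for $k+n$, with $\varrho=10d(t+2)$, we obtain
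\[
\tn{K^k-K^{k+n}}\le C(1+t)^{d/2+1}\rme^{-\bar\lambda t}\le C\varepsilon^{-d/2-1}\rme^{-(\bar\lambda-\varepsilon/2)t}\;.
\]
By \eqref{eq:cube}, $K^{k+in}(x,\cdot)\to\Pi(x,\cdot)$ in total variation on every cube as $i\to\infty$. Hence $\tn{K^k-\Pi}\le\sum_{i\ge0}\tn{K^{k+in}-K^{k+(i+1)n}}$. Since $n\gamma\ge1$ and $\bar\lambda-\varepsilon/2\ge\varepsilon/2$, summing costs a factor at most $C/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Let $\varepsilon=(\bar\lambda-\lambda)/2$, $\mu=\bar\lambda-\varepsilon$ and $A=\varepsilon^{-d/2-2}\ge1$. The first bound follows from Lemma~\ref{lem:transfer}.

For the second, substitute $S^j-\Pi=(T^j-\Pi)+r^j+D_j$ in the identity $S^{k+n}-\Pi=(S^k-\Pi)(S^n-\Pi)$. For $k\ge1$ this gives $D_{k+n}=D_k(S^n-\Pi)+J_k$, where
\[
J_k=(T^k-\Pi+r^k)D_n+(T^{k-1}-\Pi)\,Tr^n+r^{k-1}\,rT\,(T^{n-1}-\Pi)\;.
\]
The kernels $D_n$, $Tr^n$ and $rT$ have norm at most $C\gamma$, by Proposition~\ref{prop:finite} and Lemma~\ref{lem:onestep}(c). So Lemma~\ref{lem:transfer} and \eqref{eq:rgap} give $\tn{J_k}\le C\gamma A\,\rme^{-\mu\gamma k}$. Writing $k=l+mn$ with $1\le l\le n$, we have
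\[
D_k=D_l(S^n-\Pi)^m+\sum_{i=0}^{m-1}J_{l+in}(S^n-\Pi)^{m-1-i}\;.
\]
Moreover $\tn{D_l}\le C\gamma$, and $\tn{(S^n-\Pi)^j}\le CA\,\rme^{-\mu\gamma nj}$ for $j\ge0$. Therefore
\[
\tn{D_k}\le C\gamma A^2(1+\gamma k)\,\rme^{-\mu\gamma k}\le C\gamma\,\varepsilon^{-d-5}\rme^{-\lambda\gamma k}\;.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}

Fix $t\ge1$ and let $k=\lceil t/\gamma\rceil$, so that $k\gamma\to t$ as $\gamma\to0$. By \eqref{eq:L2} and Proposition~\ref{prop:finite} with $t_0=t+1$,
\begin{equation}\label{eq:gaps}
\big|\rme^{-\lambda_\gamma\gamma k}-\rme^{-\gamma k/\CP}\big|\le(1-a_\gamma)^k+C\gamma\;.
\end{equation}

(a) By \eqref{eq:gaps}, $\limsup_{\gamma\downarrow0}\rme^{-\lambda_\gamma\gamma k}\le2\rme^{-\Lambda t}$, that is, $\liminf_{\gamma\downarrow0}\lambda_\gamma\ge\Lambda-(\log2)/t$. Letting $t\to\infty$ gives $\liminf_{\gamma\downarrow0}\lambda_\gamma\ge\Lambda$. So Proposition~\ref{prop:long} applies with $\bar\lambda=(\lambda+\Lambda)/2$ for all small $\gamma$.

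(b) We first show that $\lambda_\gamma\ge\lambda$, by a classical argument (compare \cite{RR}). If $f$ is bounded and vanishes outside $\{M_\gamma\le j\}$ for some $j$, then for all $i\ge1$,
\[
\int f\,\{R^{2i}f-\pi(f)\}\,\rmd\pi\le j\,\|f\|_\infty^2\,\rme^{-2\lambda\gamma i}\;.
\]
So the spectral measure of $f$ for the self-adjoint operator $f\mapsto Rf-\pi(f)$ is carried by $[-\rme^{-\lambda\gamma},\rme^{-\lambda\gamma}]$. Such functions are dense in $\mathrm L^2(\pi)$, whence $\lambda_\gamma\ge\lambda$.

By \eqref{eq:rgap}, $a_\gamma\ge1-\rme^{-\lambda\gamma}$, so $\liminf_{\gamma\downarrow0}a_\gamma/\gamma\ge\lambda$. Letting $\gamma\to0$ in \eqref{eq:gaps} now gives $\rme^{-t/\CP}\le2\rme^{-\lambda t}$ for all $t\ge1$, so $1/\CP\ge\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:proof2}

We return to a general $\Lt$. By Lemma~\ref{lem:poincare}, $\CP<\infty$. We use the following result \cite[Theorem~1.1]{KO}: if a probability measure $\nu$ has Poincar\'e constant at most $C_\nu$, then for every probability measure $\nu'$ and every $\varsigma>0$,
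\begin{equation}\label{eq:KO}
\chi^2(\nu'*\varphi_\varsigma\,|\,\nu*\varphi_\varsigma)\le\frac{C_\nu}{C_\nu+\varsigma}\,\chi^2(\nu'\,|\,\nu)\;,
\end{equation}
where $\chi^2(\nu'|\nu)=\int(\rmd\nu'/\rmd\nu-1)^2\rmd\nu$.

Let $\gamma\le\Gamma$. By Lemma~\ref{lem:acc2}, $\alpha(x,y)q(x,y)\ge\bar c\,\varphi_\varsigma(\xi)$ with
\[
\varsigma=\frac{2\gamma}{1+10\gamma\ell}\;,\qquad\bar c=\rme^{-\bt-8\gamma^2\Lt^3\Kt^2}(1+10\gamma\ell)^{-d/2}\in[c_\gamma,1)\;.
\]
Hence $a_\gamma\ge c_\gamma\ge\rme^{-\bt-1}$, and $\Lambda=1/\CP$. Moreover $R=\bar c\,Q+(1-\bar c)Q'$, where $Q'$ is a Markov kernel and $Q$ applies the map $x\mapsto x-\gamma\nabla U(x)$ and then convolves with $\varphi_\varsigma$.

This map is $(1+\gamma\Lt)$-Lipschitz, so the image of $\pi$ has Poincar\'e constant at most $(1+\gamma\Lt)^2\CP$. The $\chi^2$ divergence is jointly convex, and it does not increase when the same Markov kernel is applied to both arguments. With $\pi=\pi R$ and \eqref{eq:KO}, we get for every probability measure $\mu$
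\begin{align*}
\chi^2(\mu R\,|\,\pi)&\le\bar c\,\chi^2(\mu Q\,|\,\pi Q)+(1-\bar c)\,\chi^2(\mu Q'\,|\,\pi Q')\\
&\le\Big(1-\frac{\bar c\,\varsigma}{\varsigma+(1+\gamma\Lt)^2\CP}\Big)\chi^2(\mu\,|\,\pi)\;.
\end{align*}
Since $\varsigma\le2\gamma\le2\gamma\Lt\CP$, the denominator is at most $\rme^{4\gamma\Lt}\CP$. Also $\bar c\,\varsigma\,\rme^{-4\gamma\Lt}\ge2\gamma c_\gamma$, because $\Lt\le\ell$ and $5d+14\le20d$. Taking $\mu=(1+f)\pi$ with $\|f\|_\infty\le1$ and $\pi(f)=0$ gives $\pi((Rf)^2)\le\rme^{-2\gamma c_\gamma/\CP}\pi(f^2)$. By homogeneity and density, $\lambda_\gamma\ge c_\gamma/\CP$.

As $\Gamma\le1/(40\Lt d)$, Proposition~\ref{prop:long} applies after rescaling, with $\bar\lambda=c_\gamma/(\Lt\CP)$. This is the assertion. \qed

\section{Extension to other Lyapunov functions}\label{sec:extension}

For $\eta>0$ and $p\in[1,2]$, let $W(x)=\exp\{\eta(1+|x|^2)^{p/2}\}$.

\begin{theorem}\label{thm:3}
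Assume \Hyp{H1}, \Hyp{H2} with $\bt=0$, and
\begin{equation}\label{eq:growth}
\lim_{|x|\to\infty}\frac{\ps{\nabla U(x)}{x}}{|x|}=\infty\;,\qquad\liminf_{|x|\to\infty}\frac{\ps{\nabla U(x)}{x}}{|x|^p}>2p\eta\;.
\end{equation}
Let $\bar\gamma\in(0,\Gamma]$ and $0<\lambda<c_{\bar\gamma}/\CP$. There is $C<\infty$ such that for all $\gamma\in(0,\bar\gamma]$, $k\ge0$ and $x\in\R^d$,
\[
\|\delta_xR_\gamma^k-\pi\|_W\le C\,\rme^{-\lambda\gamma k}\,W(x)\;.
\]
\end{theorem}

If $\nabla^2U\succeq\mt\,\mathrm I_d$ outside a ball, \eqref{eq:growth} holds with $p=2$ and any $\eta<\mt/4$. This includes the value $\eta=\mt/16$ of \cite[Theorem~2]{DM}. If $\nabla^2U(x)\succeq\mt(1+|x|^\beta)^{-1}\mathrm I_d$ outside a ball for some $\beta\in[0,1)$, it holds with $p=1$ and any $\eta$. This includes the setting of \cite[Section~4]{DM}, without the decay of the Hessian required there.

\begin{proof}
Integrating \eqref{eq:growth} along rays shows that $U(x)-2\eta|x|^p$ is bounded below, so $W/V$ is bounded. By Theorem~\ref{thm:2}, $\pi(W)<\infty$, and for each ball $\mathsf B$ there is $C_{\mathsf B}$ such that
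\begin{equation}\label{eq:local}
\|\delta_yR^j-\pi\|_W\le C_{\mathsf B}\,\rme^{-\lambda\gamma j}\qquad\text{for }y\in\mathsf B,\ j\ge0,\ \gamma\le\bar\gamma\;.
\end{equation}

We next prove a drift inequality. Let $\vartheta=(\eta p/2)(1+|x|^2)^{p/2-1}$. By concavity, $W(y)\le W(x)\exp\{\vartheta(|y|^2-|x|^2)\}$. The following hold for $|x|$ large, uniformly in $\gamma\le\Gamma$. First, $4\vartheta|x|^2\le\ps gx\le\Lt|x|^2$ by \eqref{eq:growth}. Second, $\gamma|g|^2\le\ps gx/2$: indeed $|g|^2\le2\Lt\{U(x)-\inf U\}$ by \Hyp{H1}, $U(x)-\ps gx$ is bounded above by \eqref{eq:ray}, and $\gamma\Lt\le1/40$. For such $x$, and $Y$ as in \eqref{eq:euler}, a Gaussian integral gives
\[
\frac{\E[W(Y)]}{W(x)}\le(1-4\vartheta\gamma)^{-d/2}\exp\Big(\vartheta\gamma\,\frac{-2\ps gx+\gamma|g|^2+4\vartheta|x|^2}{1-4\vartheta\gamma}\Big)\le\rme^{\gamma\Lt d-\gamma\vartheta\ps gx/2}\;.
\]
By \eqref{eq:growth}, $\vartheta\ps gx\to\infty$. So the right-hand side is at most $\rme^{-2\gamma/\Gamma}$ outside a ball $\mathsf B$ that does not depend on $\gamma$. Since $r\le1-c_\gamma\le1-\rme^{-\gamma/\Gamma}$ and $\lambda\le\Lt\le1/(40\Gamma)$, we obtain outside $\mathsf B$
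\[
RW\le(1-\rme^{-\gamma/\Gamma}+\rme^{-2\gamma/\Gamma})W\le\{1-\gamma/(5\Gamma)\}W\le\rme^{-\lambda\gamma}W\;.
\]

Let $(X_k)$ be the chain started at $x$, and $N=\inf\{k\ge0:X_k\in\mathsf B\}$. Then $\rme^{\lambda\gamma(k\wedge N)}W(X_{k\wedge N})$ is a supermartingale. By the strong Markov property, \eqref{eq:local} and $W\ge1$,
\begin{align*}
\|\delta_xR^k-\pi\|_W&\le C_{\mathsf B}\,\E[\rme^{-\lambda\gamma(k-N)}\mathbf 1_{N\le k}]+\E[\{W(X_k)+\pi(W)\}\mathbf 1_{N>k}]\\
&\le\{C_{\mathsf B}+1+\pi(W)\}\,\rme^{-\lambda\gamma k}\,W(x)\;.\qedhere
\end{align*}
\end{proof}

\appendix
\section{Technical results}\label{sec:technical}

\begin{lemma}\label{lem:poincare}
Assume \Hyp{H1}, and either \Hyp{H2} or \Hyp{H3}. Then $\CP<\infty$.
\end{lemma}
\begin{proof}
By \cite{BBCG}, a $\mathrm C^2$ potential that is bounded below has $\CP<\infty$ if, for some $c>0$, one of the inequalities $\ps{\nabla U(x)}x\ge c|x|$ or $\frac12|\nabla U(x)|^2-\Delta U(x)\ge c$ holds for all large $|x|$. Here $U$ is bounded below by \eqref{eq:suppi}, and \Hyp{H3} gives the second inequality.

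Assume \Hyp{H2}. By \Hyp{H1} and Jensen's inequality, $\pi(\mathrm B(x,1))\ge\pi(x)\rme^{-\Lt/2}\operatorname{Leb}(\mathrm B(0,1))$, so $U(x)\to\infty$ as $|x|\to\infty$. For a unit vector $z$, let $h(\varrho)=U(\varrho z)-\bt-\max_{|y|=\Kt}U(y)$. The inequality $\Br(\Kt z,\varrho z)\ge-\bt$ implies
\begin{equation}\label{eq:ray}
(\varrho-\Kt)\,h'(\varrho)\ge h(\varrho)\;,\qquad\varrho>\Kt\;.
\end{equation}
Thus $h(\varrho)/(\varrho-\Kt)$ is nondecreasing. Choose $\varrho_0>\Kt$ such that $h(\varrho_0)\ge1$ for every $z$. Then $h'(\varrho)\ge1/(\varrho_0-\Kt)$ for $\varrho\ge\varrho_0$, which is the first inequality.
\end{proof}

\begin{lemma}\label{lem:CP}
Assume \Hyp{H1} and $\nabla^2U(x)\succeq\mt\,\mathrm I_d$ for $|x|\ge\Kt$, with $\mt>0$. Then $\CP\le(2/\mt)\exp(16\Lt^2\Kt^2/\mt)$.
\end{lemma}
\begin{proof}
A line meets $\mathrm B(0,\Kt)$ in a segment of length at most $2\Kt$, and $\mt\le\Lt$. Taylor's formula gives
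\[
\Br(x,y)\ge\tfrac\mt2|v|^2-4\Lt\Kt|v|\ge\tfrac\mt4|v|^2-16\Lt^2\Kt^2/\mt\;.
\]
So $\bar U(x)=\sup_y\{U(y)+\ps{\nabla U(y)}{x-y}+\mt|x-y|^2/4\}$ is $(\mt/2)$-strongly convex and satisfies $0\le\bar U-U\le16\Lt^2\Kt^2/\mt$. The distribution proportional to $\rme^{-\bar U}$ has Poincar\'e constant at most $2/\mt$. A perturbation of the potential with oscillation $A$ multiplies this constant by at most $\rme^A$; see \cite[Chapter~4]{BGL} for both facts.
\end{proof}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[label=(\alph*)]
\item For the standard Gaussian distribution on $\R$, the factor $\gamma$ in \eqref{eq:exp} cannot be replaced by $o(\gamma)$.
\item Let $U(x)=|x|^2/2+(1+|x|^2)^{1/2}$ up to an additive constant, so that $\mathrm I_d\preceq\nabla^2U\preceq2\mathrm I_d$ and $\CP\le1$. If \eqref{eq:erg} holds for $\gamma=16(\log d)^2/d$ with some finite $C$, then $\lambda=O(1/d)$ as $d\to\infty$.
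\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $x=0$ and $k=1$. The proposal is $\mathrm N(0,2\gamma)$, while $\delta_0\Pb_\gamma=\mathrm N(0,1-\rme^{-2\gamma})$. The ratio of the variances is $1+\gamma+O(\gamma^2)$, so these laws are at total variation distance of exact order $\gamma$. By \eqref{eq:tau1}, $\tau(0,y)=\gamma y^2/4$, so rejection removes a mass $r(0)\le\gamma^2/2$ only.

(b) By \eqref{eq:tau1}, $\tau(0,y)\ge(1+|y|^2)^{1/2}-1-\frac12|y|^2(1+|y|^2)^{-1/2}\ge|y|/2-1$. Since $\mathbb P(|Z|^2\le d/2)\le\rme^{-d/16}$,
\[
1-r(0)\le\rme^{1-\sqrt{\gamma d}/2}+\rme^{-d/16}=O(d^{-2})\;.
\]
The measure $\delta_0R^k$ has an atom of mass $r(0)^k$, so \eqref{eq:erg} forces $\rme^{-\lambda\gamma}\ge r(0)$.
\end{proof}

We end with the example announced after \Hyp{H3}. In polar coordinates $(\varrho,\phi)$ on $\R^2$, let $U=\varrho^2h(\phi)/2$ for $\varrho\ge1$, up to an additive constant, where $h(\phi)=1+\frac14\cos4\phi$. Extend $U$ smoothly to the unit disc with $\nabla U(0)=0$. For $\varrho\ge1$, in the polar frame,
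\[
\nabla U=\varrho\begin{pmatrix}h\\h'/2\end{pmatrix}\;,\qquad\nabla^2U=\begin{pmatrix}h&h'/2\\h'/2&h+h''/2\end{pmatrix}\;.
\]
Hence $\nabla^2U[\nabla U,\nabla U]=\varrho^2\{h^3+(h')^2(6h+h'')/8\}\ge(3/4)^3\varrho^2$, while $(3/4)^2\varrho^2\le|\nabla U|^2\le2\varrho^2$. So \Hyp{H1} and \Hyp{H3} hold, although the Hessian has the eigenvalue $-3/4$ at every point of the coordinate axes outside the unit disc.

\end{document}
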